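\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Tv}{T_{\mathrm{ver}}}
\newcommand{\bTv}{\overline{T}_{\mathrm{ver}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Verifying the Best Policy of a Markov Decision Process\\ Is Polynomially Easier than Identifying It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study best-policy identification in discounted Markov Decision Processes (MDPs) with a generative model. Al Marjani and Proutiere proved a problem-specific lower bound of order $T^*(\phi)\log(1/\delta)$ and sought an algorithm that adapts to the hardness of each MDP $\phi$. We show that at a fixed confidence level no algorithm comes close to this bound, or to any other bound that all algorithms obey at each MDP. We construct MDPs with $S$ states and two actions on which identifying the best policy takes $\Omega(S/\log S)$ times more samples than verifying it, even when the verifier knows the MDP only up to relabelling. In Gaussian bandits the corresponding ratio is at most logarithmic. These MDPs have a long horizon. For every fixed discount factor we prove a gap of $S^{1/2-o(1)}$, with identification nearly quadratically more expensive than verification. Both exponents are optimal: for a fixed discount factor and mean rewards at most $3/4$, a doubly robust elimination algorithm uses $\widetilde O(T^*\min\{\sqrt S,T^*\})\log(1/\delta)$ samples in expectation.
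\end{abstract}

\section{INTRODUCTION}

A learner with a generative model of a discounted MDP can draw a reward and a next state from any (state, action) pair. In best-policy identification it must stop and name the optimal policy, with error probability at most $\delta$ on every MDP. Worst-case sample sizes in this model are well understood \cite{azar}, but they say little about a given MDP. Al Marjani and Proutiere \cite{AP} developed a problem-specific theory. They proved that every algorithm uses at least $T^*(\phi)\kl(\delta,1-\delta)$ samples in expectation on the MDP $\phi$, and they designed KLB-TS, which attains an explicit relaxation of this bound as $\delta\to0$. Their aim was an algorithm that learns every easy MDP quickly. The obstacle they found is computational: the program that defines $T^*(\phi)$ is not convex.

We show that there is also a statistical obstacle, which no amount of computation removes. Call the {\it verification complexity} of $\phi$ the smallest expected sample size on $\phi$ among algorithms that are correct on all MDPs. Such an algorithm may be designed with $\phi$ in mind, so it only has to check a prediction. The verification complexity is the strongest problem-specific lower bound that one could ever prove. In Gaussian bandits a single algorithm matches it on every instance, up to an iterated logarithm \cite{KKS}. We ask whether the same holds for tabular MDPs. Our results are the following.

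1. For long horizons, every algorithm exceeds the verification complexity by a factor $\Omega(S/\log S)$ on some MDP with $S$ states and two actions, at any fixed confidence level (Theorem~\ref{th:long}). Consequently no guarantee of the form $O(T^*(\phi)\log(1/\delta))$ can hold for all MDPs until $\log(1/\delta)$ is of order $S/\log S$.

2. For every fixed discount factor, there are MDPs that can be verified with $S^{1/2+o(1)}$ samples but require $S^{1-o(1)}$ samples to identify (Theorem~\ref{th:fixed}). A polynomial gap persists when the sub-optimality gaps are much smaller, so an additive burn-in term polynomial in $S$ does not remove it (Theorem~\ref{th:small}).

3. We give matching upper bounds for a fixed discount factor and mean rewards at most $3/4$. When each pair has a bounded number of outcomes, $T^*(\phi)\log(1/\delta)$ is the verification complexity up to logarithms (Theorem~\ref{th:ver}). Without any restriction on the outcomes, our algorithm DRE (Doubly Robust Elimination) exceeds this quantity by at most $\min\{\sqrt S,T^*(\phi)\}$, up to logarithms (Theorem~\ref{th:alg}). Theorem~\ref{th:fixed} shows that neither exponent can be lowered.

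\section{RELATED WORK}

The first problem-specific guarantees with a generative model are those of BESPOKE \cite{ZKB} and KLB-TS \cite{AP}. Both are expressed through gaps and variances, and neither is shown to be within a bounded factor of $T^*$. Asymptotic optimality as $\delta\to0$ has since been obtained in neighbouring models, by Ariu et al.\ \cite{ariu} for policy testing and by Kone and Jamieson \cite{KJ} for episodic MDPs. For finite $\delta$ in episodic MDPs, Narang et al.\ \cite{narang} exploit the cancellation between the occupancy measures of two policies, with a remainder polynomial in the size of the MDP. They also show that a lower bound based on rewards alone is unattainable. That bound of theirs holds at one fixed MDP, so it bounds the cost of verification. To our knowledge, no polynomial separation between verification and identification was known for tabular MDPs.

In bandits, Track-and-Stop \cite{GK} attains the characteristic time as $\delta\to0$, and Karnin \cite{karnin} used verification as a design principle. Simchowitz et al.\ \cite{SJR} showed that moderate confidence has additional costs. For Gaussian arms, Aronow et al.\ \cite{AKL} recently proved the gap-entropy conjecture. It says that one algorithm is within a constant factor of the best algorithm that knows the instance up to relabelling, apart from an additive term of order $\Delta_{\min}^{-2}\log\log(1/\Delta_{\min})$. Theorem~\ref{th:long} rules out such a result for MDPs. The closest precedent for our separations is due to Chen et al.\ \cite{CGLQW}, who showed that a factor $\log|\mathcal F|$ over the instance-wise lower bound can be unavoidable when choosing among a family $\mathcal F$ of subsets of arms. Wagenmaker and Foster \cite{WF} study the related question for regret. In query complexity, our benchmarks correspond to certificates and unlabelled certificates \cite{GKN}.

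Several of our tools are borrowed. Theorem~\ref{th:long} embeds tolerant uniformity testing in an MDP. The moment-matching argument for such problems comes from \cite{RRSS,VV}, and our explicit priors adapt the dual polynomials of \cite{BT}. The two parts of Theorem~\ref{th:small} are relatives of lower bounds for stratified sampling \cite{CM} and for quadratic functionals \cite{BR}. Theorem~\ref{th:ver} uses Levin's multi-scale sampling strategy \cite{goldreich}. Allocations based on the first-order variance appear in \cite{ZDL}, and doubly robust value estimates in \cite{JL}.

\section{PRELIMINARIES AND NOTATION}

\subsection{Discounted MDPs}

We use the model of \cite{AP}. There are $S$ states, and each has its own finite set of actions. The largest of these sets has size $A\ge2$. Sampling a pair $x=(s,a)$ returns a reward $R\in[0,1]$ with mean $r(x)$ and an independent next state $s'\sim p_x$. We write $s_x=s$, and $\phi_x$ for the law of the outcome $(R,s')$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$ is the horizon. Our results hold both when all reward laws on $[0,1]$ are allowed and when only Bernoulli rewards are.

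A policy $\pi$ has value functions $V^\pi,Q^\pi$ and advantage $\Adv^\pi(x)=Q^\pi(x)-V^\pi(s_x)$. It is optimal if and only if $\Adv^\pi\le0$. Let $\Phi$ be the set of MDPs with a unique optimal policy $\pi^\star$. A pair $z$ has gap $\Delta_z=-\Adv^{\pi^\star}(z)$, and $\Delta_{\min}$ is the smallest positive gap. Unless stated otherwise, sums over $z$ run over the sub-optimal pairs.

\subsection{Identification and verification}

Throughout, $0<\delta\le1/10$, and algorithms may be randomized. An algorithm is {\it $\delta$-PC} (probably correct) if, on every MDP in $\Phi$, it stops after an almost surely finite number $\tau$ of samples and returns $\pi^\star$ with probability at least $1-\delta$. Let $\Alt(\phi)$ be the set of MDPs in which $\pi^\star_\phi$ is not optimal. The characteristic time is defined by
\[
T^*(\phi)^{-1}=\sup_{\omega}\ \inf_{\psi\in\Alt(\phi)}\ \sum_x\omega_x\KL(\phi_x\|\psi_x),
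\]
where $\omega$ ranges over probability vectors on the pairs.

\begin{definition}
The verification complexity of $\phi\in\Phi$ is $\Tv(\phi,\delta)=\inf\EE_\phi[\tau]$, the infimum being over $\delta$-PC algorithms. Its unlabelled version is $\bTv(\phi,\delta)=\inf\max_{\phi'}\EE_{\phi'}[\tau]$, where $\phi'$ ranges over the MDPs obtained from $\phi$ by renaming the states and the actions within each state.
\end{definition}

Proposition 1 of \cite{AP} is the first of the inequalities
\begin{equation}\label{eq:AP}
T^*(\phi)\,\kl(\delta,1-\delta)\le\Tv(\phi,\delta)\le\bTv(\phi,\delta).
\end{equation}
Here $\kl$ is the Bernoulli divergence, and $\kl(\delta,1-\delta)\ge\frac12\log(1/\delta)$.

\begin{definition}
A family $\G\subset\Phi$ requires $T$ samples if every $\frac1{10}$-PC algorithm satisfies $\PP_\phi(\tau\ge T)\ge1/2$ for some $\phi\in\G$.
\end{definition}

\subsection{Additional notation}

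The letters $c,C$ denote positive absolute constants, and $C_\gamma$ depends only on $\gamma$. We write $a\lesssim b$ for $a\le CH^Cb$. Products and absolute values of vectors are taken entrywise. For $n\ge0$ we set $\|g\|_{1/n}^2=\sum_xg(x)^2/n_x$, with $0/0=0$.

Given $\pi$, let $P^\pi$ be the transition matrix on pairs, and let $G=(I-\gamma P^\pi)^{-1}$. Its row $G_x$ is the discounted occupancy measure from $x$. It has mass $H$ and is supported on $x$ and the pairs used by $\pi$. For a pair $z$, put $\bar z=(s_z,\pi(s_z))$ and
\[
\nu^\pi_z=G_z-G_{\bar z},\qquad \mu^\pi_z=G_z+G_{\bar z}.
\]
For $v\in\mathbb R^S$, let $e_v(x)=r(x)+\gamma p_x^\top v-v(s_x)$, and let $\sigma_v(x)$ be the standard deviation of $R+\gamma v(s')$ under $\phi_x$. Telescoping gives $(Ge_v)(x)=Q^\pi(x)-v(s_x)$, so
\begin{equation}\label{eq:adv}
\Adv^\pi(z)=\langle\nu_z^\pi,e_v\rangle\qquad\text{for every }v.
\end{equation}
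We write $\sigma^\pi$ for $\sigma_{V^\pi}$, and we drop the superscripts of $\nu,\mu,\sigma$ when $\pi=\pi^\star$.

\section{VERIFICATION VERSUS IDENTIFICATION}

This section states the separations and explains the constructions. All proofs are in the appendix.

\subsection{Long horizons}

\begin{theorem}\label{th:long}
For all large $S$ and every $\gamma$ with $H\ge S^5$, there is a family $\G\subset\Phi$ with $S$ states, two actions in every state, Bernoulli rewards and $\Delta_{\min}\ge c/\log S$, such that:

(i) $\bTv(\phi,\delta)\le CH^{3/4}\log S\,\log(1/\delta)$ for all $\phi\in\G$ and all $\delta$;

(ii) $\G$ requires $cH^{3/4}S$ samples.
\end{theorem}

Together with (\ref{eq:AP}), this gives the following.

\begin{corollary}
For these $S$ and $\gamma$, every $\delta$-PC algorithm has an MDP $\phi$ on which
\[
\EE_\phi[\tau]\ge\frac{cS}{\log S\,\log(1/\delta)}\,\bTv(\phi,\delta)
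\qquad\text{and}\qquad
\EE_\phi[\tau]\ge c\,T^*(\phi)\Big(\log\frac1\delta+\frac S{\log S}\Big).
\]
\end{corollary}

In the construction, one action can lead to a uniformly random {\it sink}. The other can lead to a uniformly random {\it gate} $i$, which after a long wait leads to a sink $f(i)$. There are three sample scales. About $H^{1/2}$ samples per state confine all values to a known interval. About $H^{3/4}$ samples reveal one value of $f$. About $H$ samples are needed to see whether a sink is really absorbing.

Below the third scale, the values of the sinks could be anywhere in the interval. A learner must therefore establish that the two actions reach the sinks with nearly the same distribution. A verifier that is told $f$ does so by checking $O(\log S)$ random gates. A learner that is not told $f$ must open a constant fraction of them.

\subsection{Fixed discount factor}

In the next two theorems, $\gamma\in(0,1)$ is arbitrary, $S$ is large enough given $\gamma$, and $\kappa_S=\exp(C_\gamma\sqrt{\log S})=S^{o(1)}$. The MDPs have $S$ states and Bernoulli rewards with means at most $3/4$. One state has two actions and the others have one.

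\begin{theorem}\label{th:fixed}
There is a family $\G$ that requires $S/\kappa_S$ samples, although every $\phi\in\G$ satisfies $\Delta_{\min}\ge1/S$ and $\Tv(\phi,\delta)\le\kappa_S\sqrt S\log(1/\delta)$ for all $\delta$.
\end{theorem}

Here the two actions lead to almost the same set of noisy rewards. A verifier samples only the few rewards that are not shared. A learner cannot locate them without reading a constant fraction of the transitions.

The sample sizes in Theorem~\ref{th:fixed} are below $S$, so one might hope to absorb the gap into an additive term. The next result excludes this.

\begin{theorem}\label{th:small}
Let $0<\eta\le1/S$.

(a) There is a family that requires $S/(\kappa_S\eta)$ samples, whose members satisfy
\[
\Tv(\phi,\delta)\le\kappa_SS^{2/3}\eta^{-1}\log^3(1/\eta)\log(1/\delta)\quad\text{for all }\delta.
\]

(b) There is a family that requires $c\,\eta^{-1}\sqrt{S/\log S}$ samples, whose members satisfy $\Delta_{\min}=\gamma\eta$ and $T^*(\phi)\le C_\gamma/\eta$.
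\end{theorem}

Fix $\gamma$ and $\delta$. Taking $\eta$ to be a large negative power of $S$ in (a) shows that no algorithm achieves $\EE_\phi[\tau]\le S^{0.33}\,\Tv(\phi,\delta)+\mathrm{poly}(S)$. By (b), the factor in front of $T^*(\phi)$ is at least of order $\sqrt{S/\log S}$, whatever function of $(S,A,\gamma,\delta)$ is added.

\subsection{The characteristic time as a cost of verification}

The verifiers in Theorems~\ref{th:fixed} and~\ref{th:small} come from a general result. Define
\begin{gather*}
D(\phi)=\min\big\{\|n\|_1:\ n\ge0,\ \|\nu_z\sigma\|_{1/n}\le\Delta_z\text{ for all sub-optimal }z\big\},\\
\Gamma(\phi)=\sum_z\Delta_z^{-1},\qquad W(\phi)=16D(\phi)+24H^4\Gamma(\phi).
\end{gather*}
The convex program $D$ accounts for the first-order effect of estimation errors, and $\Gamma$ for the higher-order effects. If $z$ is the only sub-optimal pair, then $D=\|\nu_z\sigma\|_1^2/\Delta_z^2$.

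\begin{proposition}\label{prop:W}
For every $\phi\in\Phi$, $T^*(\phi)\le W(\phi)$. If all mean rewards of $\phi$ are at most $3/4$, then $\Gamma(\phi)\le8T^*(\phi)$ and $W(\phi)\le CH^4T^*(\phi)$.
\end{proposition}

\begin{theorem}\label{th:ver}
If $\phi\in\Phi$ and each $\phi_x$ is supported on at most $B$ outcomes, then
\[
\Tv(\phi,\delta)\le C\,B\,W(\phi)\log^3\!\big(BW(\phi)\big)\log(1/\delta).
\]
\end{theorem}

For fixed $\gamma$ and $B$, and mean rewards at most $3/4$, the lower bound of \cite{AP} is therefore tight up to logarithms at each MDP and each confidence level. What fails is the existence of one algorithm that attains it at all of these MDPs.

\section{ALGORITHM}

DRE combines approximate policy iteration with the elimination of actions. Its main component is an estimator of advantages that does not need to know the best allocation.

\subsection{Sampling rule}

A {\it rollout} of $\pi$ from a pair $x$ samples $x$ and then follows $\pi$, stopping after each sample with probability $1-\gamma$. Its expected visit counts are $G_x$, and its total reward has mean $Q^\pi(x)$.

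The procedure \textsc{Estimate}$(\pi,\Z,\eps)$ takes a set $\Z$ of pairs not used by $\pi$ and an accuracy $\eps\le1$. Let
\[
N=\big\lceil800H^3\min\{\sqrt S/\eps,\ 1/\eps^2\}\big\rceil,\qquad\Lambda=\log(20SA).
\]
A {\it batch} consists, for each $z\in\Z$, of $N$ rollouts from $z$ and $N$ rollouts from $\bar z$. Every step below uses fresh samples.
\begin{enumerate}
\item {\it Values.} Draw a batch, and let $k_s$ be the number of its rollouts that sample a pair at state $s$. Let $v(s)$ be the average total reward of $k_s$ new rollouts from $(s,\pi(s))$, clipped to $[0,H]$. Set $v(s)=0$ if $k_s=0$.
\item {\it Occupancies.} Draw a second batch. Let $\widetilde\nu_z$ be the average visit counts of its $N$ rollouts from $z$, minus those of its $N$ rollouts from $\bar z$. Put $k_x=N\sum_{z\in\Z}|\widetilde\nu_z(x)|$. The next two steps involve only the pairs with $k_x>0$.
\item {\it Variances.} At each $x$, draw $k_x$ couples $(Y,Y')$ of independent copies of $R+\gamma v(s')$. Let $\overline U_x$ be the average of $(Y-Y')^2/2$, and set $\widehat\sigma(x)=\overline U_x^{1/2}+H\sqrt{\Lambda/k_x}$.
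\item {\it Residuals.} Choose $n$ to minimize $\|n\|_1$ subject to $\|\widetilde\nu_z\widehat\sigma\|_{1/n}\le\eps/10$ for all $z\in\Z$. Let $\widetilde e(x)$ be the average of $R+\gamma v(s')-v(s_x)$ over $\lceil n_x\rceil$ samples of $x$. Return $\langle\widetilde\nu_z,\widetilde e\rangle$ for each $z\in\Z$.
\end{enumerate}
By (\ref{eq:adv}), the errors in $v$ and in $\widetilde\nu_z$ enter the estimate only through their product. Because the two errors are independent, this product has size about $\sqrt S/N$. This is the source of the factor $\sqrt S$.

\subsection{Stopping rule}

A {\it run} with parameter $\delta'$ starts with all pairs active and an arbitrary policy $\pi_0$. Let $\eps_\ell=H(1-\frac1{2H})^\ell$. Phase $\ell=0,1,\dots$ proceeds as follows.
\begin{enumerate}
\item Let $\Z_\ell$ be the set of active pairs not used by $\pi_\ell$. If it is empty, return $\pi_\ell$.
\item For $z\in\Z_\ell$, let $\widehat\Adv(z)$ be the median of the outputs of $\lceil8\log(2SA(\ell+1)^2/\delta')\rceil$ independent calls to \textsc{Estimate}$(\pi_\ell,\Z_\ell,\eps_\ell/(4H^2))$. Set $\widehat\Adv=0$ on the pairs used by $\pi_\ell$.
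\item Let $\pi_{\ell+1}$ maximize $\widehat\Adv$ among the active actions of each state. Deactivate the pairs with $\widehat\Adv<-2\eps_\ell$.
\end{enumerate}
DRE performs independent runs $j=1,2,\dots$ with $\delta'=\delta/(2j^2)$, and aborts run $j$ if it asks for more than $2^j$ samples. It returns the first policy that a run returns.

\section{SAMPLE COMPLEXITY ANALYSIS}

Let $\iota=\log(8SAH/\Delta_{\min})$.

\begin{theorem}\label{th:alg}
DRE is $\delta$-PC, and for every $\phi\in\Phi$,
\[
\EE_\phi[\tau]\lesssim\Big(D(\phi)+\sum_z\min\Big\{\frac{\sqrt S}{\Delta_z},\frac1{\Delta_z^2}\Big\}\Big)\,\iota^3\log(1/\delta).
\]
\end{theorem}

The sum is at most $\min\{\sqrt S\,\Gamma,\Gamma^2\}$, and $\Gamma\ge1/H$. Proposition~\ref{prop:W} and (\ref{eq:AP}) then give the following.

\begin{corollary}\label{cor:alg}
If all mean rewards of $\phi$ are at most $3/4$, then DRE satisfies
\[
\EE_\phi[\tau]\lesssim\min\{\sqrt S,T^*(\phi)\}\,\iota^3\,T^*(\phi)\log(1/\delta)\lesssim\min\{\sqrt S,T^*(\phi)\}\,\iota^3\,\Tv(\phi,\delta).
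\]
\end{corollary}

On the family of Theorem~\ref{th:fixed}, $\iota=O(\log S)$ and $T^*\le S^{1/2+o(1)}$, while $S^{1-o(1)}$ samples are required. Hence neither $\sqrt S$ nor $T^*$ can be replaced by a smaller power. In particular, fix $\gamma$, $\delta$ and $A$, and consider the MDPs with mean rewards at most $3/4$ and $\Delta_{\min}\ge1/S$. Over this class, the best possible worst-case ratio $\EE_\phi[\tau]/\Tv(\phi,\delta)$ is $S^{1/2+o(1)}$.

\section{CONCLUSION}

At moderate confidence, the characteristic time describes the cost of checking a predicted model, and finding the best policy without a prediction can cost polynomially more. The factor is $S^{1/2+o(1)}$ for a fixed discount factor, and at least of order $S/\log S$ for long horizons. Solving the non-convex program of \cite{AP} exactly would therefore not yield an algorithm that adapts to every MDP.

We have not proved a matching upper bound for long horizons, and we have not optimized the powers of $H$ in our upper bounds. Our comparison of DRE with $T^*$ needs mean rewards bounded away from $1$. Finally, when an additive polynomial term is allowed, our results place the exponent of the gap to $\Tv$ between $1/3$ and $1/2$, but do not determine it.

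\appendix

\section{Two standard reductions}

\begin{lemma}\label{lem:amp}
Suppose that a procedure uses at most $n$ samples and either returns a policy or abstains. Suppose also that on every MDP in $\Phi$ it returns a wrong policy with probability at most $1/3$. Then some $\delta$-PC algorithm satisfies $\EE_\phi[\tau]\le6n\lceil\log_2(2/\delta)\rceil$ on every $\phi$ where the procedure returns $\pi^\star_\phi$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Let $b=\lceil\log_2(2/\delta)\rceil$. Alternate one independent call of the procedure with $n$ steps of any fixed $(\delta/2)$-PC algorithm. If the latter stops, return its answer. Also stop and return a policy if the calls that returned it outnumber all other calls by $b$.

An error of the second kind forces a $\pm1$ random walk with up-probability at most $1/3$ to reach $b$. This has probability at most $2^{-b}\le\delta/2$. On $\phi$, the walk associated with $\pi^\star_\phi$ has drift at least $1/3$, so it reaches $b$ after at most $3b$ calls in expectation.
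\end{proof}

The {\it $T$-transcript} of an algorithm consists of its random bits and its first $\lfloor T\rfloor$ observations.

\begin{lemma}\label{lem:priors}
Let all MDPs of $\G\subset\Phi$ have the same optimal policy $\pi$. Let $\Pi$ and $\Pi'$ be distributions on MDPs with $\Pi(\G)\ge0.99$ and $\Pi'(\psi\in\Phi,\ \pi^\star_\psi\ne\pi)\ge0.99$. Suppose that, for every algorithm, the laws of the $T$-transcript under $\Pi$ and $\Pi'$ are within total variation distance $0.2$. Then $\G$ requires $T$ samples.
\end{lemma}
\begin{proof}
A $\frac1{10}$-PC algorithm returns $\pi$ by time $T$ with probability at most $0.11$ under $\Pi'$, and hence at most $0.31$ under $\Pi$. So under $\Pi$ the event $\{\phi\in\G,\ \tau>T\}$ has probability at least $0.99-0.31-0.1>1/2$.
\end{proof}

\section{Long horizons: proof of Theorem \ref{th:long}}

Set
\[
k=\lceil\log_2S\rceil,\quad m=\Big\lfloor\frac{S-3}{4k+2}\Big\rfloor,\quad n=4km,\quad \eps=\frac1{1000k},\quad\eta=H^{-1/2},\quad L=H^{3/4}.
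\]
We use throughout that $S$ is large, $n\ge S/2$ and $H^{1/4}\ge S^{5/4}$. Let $f$ map $n$ gates to $2m$ sinks. We write $d(f)$ for the total variation distance between the law of $f(i)$, for a uniform gate $i$, and the uniform law on the sinks.

\subsection{Two distributions of maps}

\begin{lemma}\label{lem:moments}
There are distributions $w_0,w_1$ on the integers of $[-2k,2k]$ that have the same moments up to order $2k$ and satisfy $\EE_{w_1}|t|-\EE_{w_0}|t|\ge1/6$.
\end{lemma}
\begin{proof}
Take the $2k+3$ nodes $\{\pm1\}\cup\{2j:|j|\le k\}$, with divided-difference weights $w(t)\propto1/\prod_{t'\ne t}(t-t')$. These weights annihilate every polynomial of degree at most $2k+1$, and $w(-t)=w(t)$. Normalize them by $w(0)=-1$. Then
\[
w(2j)=\frac{(-1)^j\rho_j}{4j^2-1},\qquad\rho_j=\frac{(k!)^2}{(k+j)!\,(k-j)!},\qquad1=\rho_0\ge\rho_1\ge\dots\ge\rho_k.
\]
Thus $\sum_j|w(2j)|\le2$. Since $\sum_tw(t)=0$ and $w(1)=w(-1)$, it follows that $\|w\|_1\le4$. By the alternating series bound,
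\[
\sum_tw(t)|t|=\sum_tw(t)(|t|-1)=1+2\sum_{j=1}^k\frac{(-1)^j\rho_j}{2j+1}\ge\frac13.
\]
Let $w_1$ and $w_0$ be the positive and negative parts of $w$, each divided by $\|w\|_1/2$.
\end{proof}

For $b\in\{0,1\}$ we draw a map $f\sim F_b$ as follows. Name the sinks $(j,+)$ and $(j,-)$, for $j\le m$. Group $j$ has $4k$ {\it slots}. Independently for each group, draw $t_j\sim w_b$, give the sign $+$ to a uniformly random set of $2k+t_j$ of its slots, and give $-$ to the others. Match the gates to the $n$ slots by a uniformly random bijection. A gate is mapped to the sink given by the group and the sign of its slot.

Then $d(f)=\frac1m\sum_j|t_j|/(4k)$ is an average of $m$ independent variables in $[0,1/2]$. Its means under $F_0$ and $F_1$ differ by at least $1/(24k)$. Let $\Delta$ be their midpoint, so that $\frac1{48k}\le\Delta\le\frac12-\frac1{48k}$. Since $20\eps=1/(50k)$ and $m/k^2\to\infty$, Chebyshev's inequality gives
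\begin{equation}\label{eq:conc}
F_0\big(d(f)\le\Delta-20\eps\big)\ge0.99,\qquad F_1\big(d(f)\ge\Delta+20\eps\big)\ge0.99 .
\end{equation}

\subsection{The MDPs}

We describe the rewards through their costs $1-R$, and write $\mathrm{cost}(x)=1-r(x)$. The states are a root $s_0$, the gates, the sinks, a trap, and idle states that bring the total to $S$. One idle state is called $o$. The MDP $\phi_f$ is defined by the following table.
\begin{center}
\begin{tabular}{llll}
\toprule
State & Action & Mean cost & Next state\\
\midrule
root & 1 & $0$ & a uniform sink with probability $\eta$, otherwise $o$\\
root & 2 & $\Delta$ & a uniform gate with probability $\eta$, otherwise $o$\\
gate $i$ & 1 & $0$ & $f(i)$ with probability $1/L$, otherwise $i$\\
sink or idle state & 1 & $0$ & unchanged\\
trap & 1 & $\eta$ & unchanged\\
$j$-th non-root state & 2 & $\frac12+\frac j{2S}$ & unchanged\\
\bottomrule
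\end{tabular}
\end{center}
Let $\pi$ be the policy that always plays action 1, and let $J=H-V^\pi$ be its discounted cost. In $\phi_f$, $J$ equals $\eta H=1/\eta$ at the trap and vanishes elsewhere. So $\pi$ is the unique optimal policy. The gap is $\Delta$ at the root and at least $\frac12-\eta$ elsewhere. We take
\[
\G=\{\phi_f:\ d(f)\le\Delta-20\eps\}.
\]

Call a sink {\it light} if it has fewer than $2k$ preimages under $f$. The MDP $\psi_f$ differs from $\phi_f$ in one respect: under action 1, each light sink moves to the trap with probability $\lambda=1/(\gamma\eps H)$. At a light sink of $\psi_f$,
\[
J=\frac{\gamma\lambda}{1-\gamma+\gamma\lambda}\cdot\frac1\eta=\frac1{(1+\eps)\eta}.
\]
At the other sinks $J=0$, and at each gate $J(i)\le J(f(i))$. The uniform law exceeds the law of $f(i)$ by exactly $d(f)$ on the set of light sinks. Hence, in $\psi_f$,
\[
\Adv^\pi(s_0,2)\ge\frac{\gamma\,d(f)}{1+\eps}-\Delta\ge d(f)-2\eps-\Delta .
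\]
Action 2 remains strictly worse at all other states, and no transition enters the root. So if $d(f)\ge\Delta+20\eps$, then $\psi_f\in\Phi$ and its optimal policy is not $\pi$.

\subsection{Proof of (ii)}

We apply Lemma~\ref{lem:priors} with $T=nL/100$. Let $\Pi$ be the law of $\phi_f$ for $f\sim F_0$, and $\Pi'$ the law of $\psi_f$ for $f\sim F_1$. By (\ref{eq:conc}), only the distance between the transcripts remains to be bounded.

The transcripts under $\psi_f$ and $\phi_f$ can be coupled to agree except with probability $T\lambda=O(SkH^{-1/4})=o(1)$. It therefore suffices to compare $\phi_f$ under $F_0$ and under $F_1$.

In $\phi_f$ the map $f$ is consulted only when a sample leaves a gate. Each sample does so with probability at most $1/L$. By Markov's inequality, more than $q=\lfloor n/8\rfloor$ exits occur with probability at most $0.08$.

We may generate the bijection lazily. Draw a uniformly random ordering of the slots, independent of their signs, and give each gate the next unused slot when it is first left. Until the $(q+1)$-st exit, the transcript is a function of the first $q$ slots, their signs, and independent randomness whose law does not depend on $b$.

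The first $q$ slots have the same law under $F_0$ and $F_1$. They include $2k$ or more slots of some group with probability at most
\[
m\binom{4k}{2k}8^{-2k}\le m4^{-k}\le2^{-k}.
\]
Suppose that they do not. Given $t_j=t$, a prescribed pattern of $a$ plus signs and $a'$ minus signs on given slots of group $j$ has probability
\[
(2k+t)_a\,(2k-t)_{a'}/(4k)_{a+a'},
\]
where $(\cdot)_a$ is the falling factorial. This is a polynomial in $t$ of degree $a+a'\le2k$. By Lemma~\ref{lem:moments} and the independence of the groups, the signs of the first $q$ slots have the same law under $F_0$ and $F_1$. The total variation distance is thus at most $0.08+2^{-k}+o(1)<0.2$. \qed

\subsection{Proof of (i)}

Fix $\phi=\phi_f\in\G$. A {\it probe} picks a uniform gate $i$ and samples $(i,1)$ until the next state differs from $i$, using at most $\eps H$ samples. It succeeds if it ends at $f(i)$.

\begin{lemma}\label{lem:cert}
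The policy $\pi$ is optimal in every MDP $\psi$ with the following three properties.

(a) For every $s\ne s_0$: $\mathrm{cost}_\psi(s,1)\le(1+\eps)\eta$, $\ p_\psi(s_0|s,1)\le\eps\eta$, $\ \mathrm{cost}_\psi(s,2)\ge\frac14$ and $p_\psi(s|s,2)\ge1-\eps\eta$.

(b) At both root pairs, the mean costs of $\psi$ and $\phi$ differ by at most $\eps$, and the transition laws differ by at most $\eps\eta$ in $\ell_1$ norm.

(c) A probe succeeds in $\psi$ with probability at least $1-\eps$.
\end{lemma}
\begin{proof}
Let $J\ge0$ be the discounted cost of $\pi$ in $\psi$, and let $M=\max_{s\ne s_0}J(s)$. By (b), the root returns to itself with probability at most $1/2$, so $J(s_0)\le M+2$. By (a), $M\le(1+\eps)\eta+\gamma(M+2\eps\eta)$, which gives $M\le(1+3\eps)\eta H$. Therefore $J\le\bar J:=(1+4\eps)/\eta$ at every state.

For $s\ne s_0$, property (a) now yields
\[
-\Adv^\pi(s,2)\ge\tfrac14-(1-\gamma+\eps\eta)\bar J=\tfrac14-(\eta+\eps)(1+4\eps)>0.
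\]
Let $\theta_i$ be the success probability of a probe at gate $i$. Costs are nonnegative, so
\[
J(i)\ge\theta_i\gamma^{\eps H}J(f(i))\ge\theta_i(1-\eps)J(f(i)).
\]
By (c), the average of $J$ over the gates is at least $\frac1n\sum_iJ(f(i))-2\eps\bar J$. This in turn is at least the average of $J$ over the sinks minus $(d(f)+2\eps)\bar J$. Using (b), we conclude that
\[
-\Adv^\pi(s_0,2)\ge\Delta-2\eps-2\eps\eta\bar J-\eta(d(f)+2\eps)\bar J\ge\Delta-d(f)-10\eps>0.\qedhere
\]
\end{proof}

Consider the following procedure. It samples each root pair $\lceil CS/(\eps^2\eta)\rceil$ times and every other pair $\lceil C\log S/(\eps^2\eta)\rceil$ times. It checks (a) and (b) on the empirical MDP, with $\eps/2$ in place of $\eps$ and $3/8$ in place of $1/4$. It then performs $\lceil2/\eps\rceil$ probes, with a total allowance of $100L/\eps$ samples. It returns $\pi$ if all checks and probes succeed within the allowance, and abstains otherwise. It uses $O(Sk^3H^{1/2}+kL)=O(kL)$ samples.

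{\it The procedure accepts $\phi$ with probability at least $0.9$.} The scalar checks pass with probability at least $0.99$, by Chernoff bounds. At a root pair, the states other than $o$ have total mass $\eta$. The expected $\ell_1$ error after $t$ samples is therefore at most $2\sqrt{S\eta/t}$, and both $\ell_1$ checks pass with probability at least $0.99$ when $C$ is large. Each probe fails with probability at most $e^{-\eps H/(2L)}=o(\eps)$ and uses at most $L$ samples in expectation. So the allowance is exceeded with probability at most $0.03$.

{\it The procedure accepts any $\psi\in\Alt(\phi)$ with probability at most $1/3$.} By Lemma~\ref{lem:cert}, one of (a)--(c) fails in $\psi$. If a scalar condition fails, Chernoff bounds show that the corresponding check fails with probability at least $0.9$. If an $\ell_1$ condition fails, there is a set $E$ of states with $o\notin E$ and $g:=|p_\psi(E)-p_\phi(E)|>\eps\eta/2$. To pass the check, the empirical frequency of $E$ must deviate from $p_\psi(E)\le\eta+g$ by at least $g/2$. By Chebyshev's inequality this has probability at most $4(\eta+g)/(tg^2)<0.1$. If (c) fails, all probes succeed with probability at most $e^{-2}$.

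{\it Unknown labels.} In $\phi$, action 2 is the costlier action of every state, by at least $1/(48k)$. The mean costs of action 2 at different states differ by at least $1/(2S)$. We first estimate all mean costs within $1/(10S)$, with probability $0.99$, using $O(S^3\log S)=o(L)$ samples. On any relabelling of $\phi$, this recovers the names of the states and actions. We then run the procedure above with the inferred names, on fresh samples. Its error bound holds whichever names were inferred. Lemma~\ref{lem:amp} now gives (i). \qed

\section{The characteristic time as a cost of verification}

In this section $\pi=\pi^\star_\phi$ and $V=V^\pi_\phi$, and $G,\nu,\mu,\sigma$ refer to $\phi$. Let $n^D$ attain $D(\phi)$, and let
\[
n^\Gamma=12H^2\sum_z\Delta_z^{-1}G^\top\mu_z .
\]
Then $\|n^\Gamma\|_1=24H^4\Gamma$, and $n^\Gamma\ge12H^2\mu_z/\Delta_z$ for every sub-optimal $z$. Given another MDP $\psi$, define
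\[
h(x)^2=\int\big(\sqrt{d\psi_x}-\sqrt{d\phi_x}\big)^2,\qquad d(x)=(\EE_{\psi_x}-\EE_{\phi_x})[R+\gamma V(s')].
\]
The Hellinger distance $h(x)$ is at least the total variation distance, and $h(x)^2\le\KL(\phi_x\|\psi_x)$.

\subsection{A second-order expansion}

\begin{lemma}\label{lem:exp}
(a) If $\langle n^\Gamma,h^2\rangle\le1$, then $|\Adv^\pi_\psi(z)+\Delta_z-\langle\nu_z,d\rangle|\le\Delta_z/4$ for every sub-optimal $z$.

(b) If $\langle16n^D+n^\Gamma,h^2\rangle\le1$, then $\pi$ is optimal in $\psi$.
\end{lemma}
\begin{proof}
Write $\psi_x-\phi_x=2\sqrt{\phi_x}(\sqrt{\psi_x}-\sqrt{\phi_x})+(\sqrt{\psi_x}-\sqrt{\phi_x})^2$ in terms of densities. For any function $g$ of the outcome with $|g|\le H$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
|(\EE_{\psi_x}-\EE_{\phi_x})g|\le2h(x)\big(\EE_{\phi_x}g^2\big)^{1/2}+Hh(x)^2.
\end{equation}

(a) Let $u=V^\pi_\psi-V$ and $b(x)=(\EE_{\psi_x}-\EE_{\phi_x})[R+\gamma V^\pi_\psi(s')]$. Subtracting the two Bellman equations gives $Q^\pi_\psi-Q^\pi_\phi=Gb$. Hence $\Adv^\pi_\psi(z)+\Delta_z=\langle\nu_z,b\rangle$.

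Since $|b|\le Hh$ and the rows of $G$ have mass $H$, we have $u(s)^2\le H^3(Gh^2)(s,\pi(s))$. Since $\gamma P^\pi G\le G$, this gives $\gamma\,\EE_{\phi_x}u(s')^2\le H^3(Gh^2)(x)$. Apply (\ref{eq:hell}) to $g=\gamma u(s')$ and use $h^2\le Gh^2$. We obtain $|b-d|\le3H^2Gh^2$, and so
\[
|\langle\nu_z,b-d\rangle|\le3H^2\langle G^\top\mu_z,h^2\rangle\le\Delta_z/4.
\]

(b) Applying (\ref{eq:hell}) to the centred variable $R+\gamma V(s')-Q^\pi_\phi(x)$ gives $|d|\le2h\sigma+Hh^2$. Therefore
\[
|\langle\nu_z,d\rangle|\le2\|\nu_z\sigma\|_{1/n^D}\langle n^D,h^2\rangle^{1/2}+H\langle\mu_z,h^2\rangle\le\Delta_z/2+\Delta_z/12.
\]
By (a), $\Adv^\pi_\psi(z)<0$ for every pair $z$ not used by $\pi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:W}}

The vector $16n^D+n^\Gamma$ has mass $W$. Lemma~\ref{lem:exp}(b) and $h^2\le\KL$ give $T^*\le W$.

Now let all mean rewards be at most $3/4$, and put $Y_{\max}=1+\gamma\max V$. Then $Y_{\max}-\max V\ge1/4$, so $Y_{\max}-Q^\pi_\phi(z)\ge\Delta_z+1/4$. Modify one sub-optimal pair $z$ as follows. Mix its reward law with the point mass at $1$, and its transition law with the point mass at a maximizer of $V$, both with weight $t$. The result lies in $\Alt(\phi)$ when $t>\Delta_z/(\Delta_z+1/4)$. The divergence at $z$ is at most $-2\log(1-t)$, which tends to $2\log(1+4\Delta_z)\le8\Delta_z$ at this threshold. Hence
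\[
T^*(\phi)^{-1}\le\sup_\omega\min_z8\omega_z\Delta_z=8/\Gamma.
\]

To bound $D$, choose $n^*$ of mass $2T^*$ such that $\sum_xn^*_x\KL(\phi_x\|\psi_x)>1$ for all $\psi\in\Alt(\phi)$. Put $n=n^*+n^\Gamma$. Suppose that $\beta:=\|\nu_z\sigma\|_{1/n}>2\Delta_z$ for some $z$. Let $t_x=\nu_z(x)/(n_x\beta)$, so that $|t_x|\le1/(24H^2)$. Define $\psi$ by multiplying the reward law at each $x$ by $1+t_x(R-r(x))$, and the transition law by $1+t_x\gamma(V(s')-p_x^\top V)$.

Then $d(x)=t_x\sigma(x)^2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we also have $\KL(\phi_x\|\psi_x)\le t_x^2\sigma(x)^2$. It follows that
\[
\sum_xn_x\KL(\phi_x\|\psi_x)\le1\qquad\text{and}\qquad\langle\nu_z,d\rangle=\beta>2\Delta_z.
\]
By Lemma~\ref{lem:exp}(a), $\psi\in\Alt(\phi)$, which contradicts the choice of $n^*$. So $4n$ is feasible for $D$, and $D\le8T^*+96H^4\Gamma\le CH^4T^*$. \qed

\subsection{Proof of Theorem \ref{th:ver}}

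Let $\omega=(16n^D+n^\Gamma)/W$ and $K=\lceil\log_2(2W)\rceil$; note that $W\ge24$. At each pair $x$, merge all outcomes outside the support of $\phi_x$ into one symbol. This leaves $h(x)$ unchanged.

For each $\ell=0,\dots,K$, draw $\lceil8W(K+1)2^{-\ell}\rceil$ pairs from $\omega$, and sample each of them $t_\ell=\lceil C2^\ell B\log(BW)\rceil$ times. Return $\pi$ if every empirical law at level $\ell$ is within Hellinger distance $2^{-\ell/2}/2$ of the corresponding $\phi_x$. Otherwise abstain. This uses $O(BW\log^3(BW))$ samples.

By the method of types, an empirical law on $B+1$ symbols is at Hellinger distance more than $2^{-\ell/2}/2$ from the true law with probability at most $(t_\ell+1)^{B+1}\exp(-t_\ell2^{-\ell}/4)$. When $C$ is large, with probability at least $0.99$ this happens for none of the $O(WK)$ draws. In particular, $\phi$ is accepted with probability at least $0.99$.

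If $\psi\in\Alt(\phi)$, then by Lemma~\ref{lem:exp}(b) and $h^2\le2$,
\[
\frac1W<\langle\omega,h^2\rangle\le\frac1{2W}+\sum_{\ell=0}^K2^{1-\ell}\,\omega\{x:h(x)^2>2^{-\ell}\}.
\]
So for some $\ell$, the set $\{h^2>2^{-\ell}\}$ has mass at least $2^\ell/(4W(K+1))$. Level $\ell$ misses this set with probability at most $e^{-2}$. If it does not miss, and the empirical laws are accurate, the triangle inequality shows that the procedure abstains. Since $e^{-2}+0.01<1/3$, Lemma~\ref{lem:amp} completes the proof. \qed

\section{Fixed discount factor}

In all three constructions the root has two actions, $+$ and $-$. There is an absorbing state $o$. Unspecified rewards are zero, and unspecified transitions lead to $o$. Unused states bring the total to $S$. Each construction has two priors $\Pi_\xi$, $\xi\in\{+1,-1\}$, and we apply Lemma~\ref{lem:priors} with $\Pi=\Pi_{+1}$ and $\Pi'=\Pi_{-1}$.

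The first two constructions use trees. Let $k$ be the largest multiple of $6$ with $6\cdot2^{k^2}\le S$. Put $B=2^k$ and $m=B^k$. Each root action starts a uniform descent in its own complete $B$-ary tree, and reaches one of the $m$ leaves of that tree at time $k$. The quantities $S/m$, $B$ and $\gamma^{-k}$ are all at most $\exp(C_\gamma\sqrt{\log S})$.

\subsection{Proof of Theorem \ref{th:fixed}}

{\bf Construction.} Let $\alpha=m^{-1/4}$, and add {\it prize} states $0,1,\dots,m$. Leaf $j$ of the minus tree moves to prize $j$. The first $\alpha m$ leaves of the plus tree move to prize $0$. Its other leaves move to distinct prizes in $\{1,\dots,m\}$, through an injection $f$. Let $I$ be the set of the $\alpha m$ prizes in $\{1,\dots,m\}$ that $f$ misses. Prize $0$ has mean reward $1/2$, and prize $j\ge1$ has mean reward $1/2+\alpha y_j$, where $y_j\in\{\pm1\}$.

Under $\Pi_\xi$, the injection $f$ is uniform, $y_j=-\xi$ for $j\in I$, and the other $y_j$ are independent uniform signs. The shared prizes cancel, so the value of action $+$ minus that of action $-$ is $\xi\gamma^{k+1}\alpha^2$. Let $\G$ be the support of $\Pi_{+1}$. Its gap is $\Delta=\gamma^{k+1}m^{-1/2}\ge1/S$.

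\medskip\noindent
{\bf Verification.} Let $z$ be the sub-optimal pair. The values of the states at a given depth lie in an interval of length $2\alpha$. So $\sigma\le\alpha$ at every pair other than a prize. On the prizes $\sigma\le1/2$, and $|\nu_z|$ has mass at most $2\alpha$ there, because it vanishes on the shared prizes. Hence $\|\nu_z\sigma\|_1\le3H\alpha$, and $W\le C_\gamma\gamma^{-2k}\sqrt m$. Theorem~\ref{th:ver} gives the bound on $\Tv$.

\medskip\noindent
{\bf Identification.} Let $T=\lfloor10^{-5}m\rfloor$. We compare $\Pi_\xi$ with the prior $\Pi_0$ under which $f$ is uniform and all the $y_j$ are independent uniform signs.

Generate $f$ lazily. Draw $I$, then a uniformly random ordering of the other prizes, and give each leaf in the domain of $f$ the next unused prize when it is first sampled. Reveal the first $T$ prizes of this ordering at the start. This list has the same law under all three priors. Given the list, $I$ is a uniform set of $\alpha m$ unlisted prizes, and only the rewards of the prizes $j\ge1$ have laws that depend on the prior.

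Condition on the list and on fewer than $T$ observations. Let $\mathcal L_j(\pm1)$ be the likelihood of the rewards seen at prize $j$ when $y_j=\pm1$. Under $\Pi_\xi$, the posterior probability of a set $I$ of unlisted prizes is proportional to
\[
\prod_{j\in I}w_j,\qquad\text{where}\quad w_j=\frac{2\mathcal L_j(-\xi)}{\mathcal L_j(1)+\mathcal L_j(-1)}\le2.
\]
At least $m/2$ prizes are unlisted and unsampled. Each such prize $j'$ has $w_{j'}=1$, and by symmetry it lies in $I$ with posterior probability at most $2\alpha$. For any other unlisted $j$, exchanging $j$ and $j'$ gives
\[
\PP(j\in I,\ j'\notin I)=w_j\,\PP(j'\in I,\ j\notin I).
\]
So every prize lies in $I$ with posterior probability at most $4\alpha$.

Given $j\notin I$, the sign $y_j$ has the same posterior as under $\Pi_0$. The conditional means of the next reward under $\Pi_\xi$ and $\Pi_0$ thus differ by at most $8\alpha^2$, and both lie in $[1/4,3/4]$. By the chain rule and the bound $\kl(p,q)\le(p-q)^2/(q(1-q))$, the divergence between the transcripts is at most $342\,T\alpha^4\le0.004$. By Pinsker's inequality, the transcripts under $\Pi_{+1}$ and $\Pi_{-1}$ are within total variation distance $0.1$. \qed

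\subsection{Proof of Theorem \ref{th:small}(a)}

Use the two trees without prizes. Some leaves are {\it marked}. A marked leaf has mean reward $\eta$, and the others have reward $0$. Let $\beta=m^{-1/3}$. Under $\Pi_\xi$, the leaves of tree $e\in\{\pm1\}$ are marked independently with probability $\beta(1+20e\xi\beta)$.

Let $\G$ consist of the MDPs with at most $3\beta m$ marks in which the plus tree has at least $20m^{1/3}$ more marks than the minus tree. Under $\Pi_{+1}$ this difference has mean $40m^{1/3}$ and variance at most $2m^{2/3}$. Chebyshev's inequality gives $\Pi_{+1}(\G)\ge0.99$. The mirror statement holds for $\Pi_{-1}$.

For $\phi\in\G$, the gap is at least $\gamma^k\eta m^{-2/3}$. We have $\sigma\le\sqrt\eta$ at marked leaves and $\sigma\le\eta$ elsewhere. As $\eta\le\beta^2$,
\[
\|\nu_z\sigma\|_1\le3\beta\sqrt\eta+2H\eta\le5H\beta\sqrt\eta.
\]
So $W\le C_\gamma\gamma^{-2k}m^{2/3}/\eta$, and Theorem~\ref{th:ver} gives the bound on $\Tv$.

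A reward at a leaf can be generated by tossing a coin of bias $\eta$ and reading the mark only on heads. Reveal these coins. Each mark read for the first time adds at most $(40\beta^2)^2/(\beta/2)=3200/m$ to the divergence between the two transcripts, and nothing else adds to it. For $T=10^{-5}m/\eta$, the divergence is at most $0.032$, so the total variation distance is below $0.2$. \qed

\subsection{Proof of Theorem \ref{th:small}(b)}

Now let $m=\lfloor(S-2)/2\rfloor$ and $a=\sqrt\eta$. There are $2m$ prizes $(j,e)$, with $j\le m$ and $e\in\{\pm1\}$. Under $\Pi_\xi$, draw $y\in\{\pm1\}^m$ uniformly. Prize $(j,e)$ has mean reward $1/2+aey_j$. Action $-$ moves to a uniform prize, and action $+$ moves to $(j,e)$ with probability $(1+\xi aey_j)/(2m)$.

The values of the two actions differ by $\xi\gamma\eta$. Let $\G$ be the support of $\Pi_{+1}$. We have $\sigma\le a$ at the root pairs, and $|\nu_z|$ has mass at most $a$ on the prizes. So $\|\nu_z\sigma\|_1\le3a$, and $T^*\le W\le C_\gamma/\eta$.

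Let $T=\lfloor c\,\eta^{-1}\sqrt{m/\log m}\rfloor$. Reveal at the start the first $T$ outcomes of action $+$. Their law does not depend on $\xi$. Let $Z_j$ be the number of outcomes $(j,1)$ minus the number of outcomes $(j,-1)$. By Bernstein's inequality and $\eta T\le m$, with probability at least $0.99$,
\[
\max_jZ_j^2\le C\big((T/m)\log m+\log^2m\big).
\]
After any further observations, the posterior mean of $y_j$ is $\tanh(\xi Z_j\operatorname{artanh}a+\lambda_j)$, where $\lambda_j$ depends only on the observed rewards. So the conditional means of the next reward under the two priors differ by at most $4\eta\max_j|Z_j|$. On the event above, the divergence between the remaining parts of the transcripts is at most
\[
CT\eta^2\big((T/m)\log m+\log^2m\big)\le Cc^2+o(1).
\]
For small $c$, the total variation distance is below $0.2$. \qed

\section{Sample complexity of DRE}

\subsection{The estimator}

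\begin{lemma}\label{lem:est}
(a) For each $z\in\Z$, the output of \textsc{Estimate}$(\pi,\Z,\eps)$ is within $\eps$ of $\Adv^\pi(z)$ with probability at least $3/4$.

(b) If $n^0\ge0$ satisfies $\|\nu^\pi_z\sigma^\pi\|_{1/n^0}\le\eps$ for all $z\in\Z$, then the expected number of samples is $\lesssim\|n^0\|_1+\Lambda|\Z|N$.
\end{lemma}
\begin{proof}
Put $\varrho=\min\{1,S/N\}$. The choice of $N$ ensures that $\varrho/N\le\eps^2/(800H^3)$. The length of a rollout has mean $H$ and second moment at most $2H^2$. For a rollout $(x_t)$ from $x$ and any function $g$ on pairs, the Markov property gives
\begin{equation}\label{eq:roll}
\EE\Big(\sum_tg(x_t)\Big)^2=\langle G_x,\ 2g\cdot(Gg)-g^2\rangle\le\langle G_x,(Gg)^2\rangle.
\end{equation}

{\it Step 1.} Let $u=v-V^\pi$ and $\mathcal E_z=\sum_x\mu^\pi_z(x)u(s_x)^2$. We have $\EE[u(s)^2\mid k_s]\le4H^2/(k_s+1)$. A rollout from $x\in\{z,\bar z\}$ visits $s$ with some probability $\theta\ge\sum_aG_x(s,a)/H$. Since $k_s$ dominates a Binomial$(N,\theta)$ variable, $\EE[1/(k_s+1)]\le1/(N\theta)$. Thus $\sum_aG_x(s,a)\,\EE u(s)^2\le4H^3/N$. Summing over $s$ and $x$, and also using $|u|\le H$, we get
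\begin{equation}\label{eq:pilot}
\EE\,\mathcal E_z\le8H^3\varrho .
\end{equation}

{\it Step 2.} Write $e_v=\Adv^\pi+g$, where $g(x)=\gamma p_x^\top u-u(s_x)$. Then $(Gg)(x)=-u(s_x)$. A rollout from $z$ visits $z$ exactly once, and $\Adv^\pi$ vanishes on the pairs used by $\pi$. Hence
\[
\langle\widetilde\nu_z,e_v\rangle=\Adv^\pi(z)+\langle\widetilde\nu_z,g\rangle.
\]
Given $v$, the last term has mean zero, and by (\ref{eq:roll}) its variance is at most $\mathcal E_z/N$. By (\ref{eq:pilot}), its second moment is at most $\eps^2/100$. So it exceeds $\eps/2$ in absolute value with probability at most $0.04$.

{\it Step 3.} Condition on Steps 1 and 2. The variable $U=(Y-Y')^2/2$ is nonnegative, with $\EE U=\sigma_v(x)^2$ and $\EE U^2\le H^2\sigma_v(x)^2/2$. Averages of nonnegative variables satisfy $\PP(\overline U_x\le\EE U-t)\le\exp(-k_xt^2/(2\EE U^2))$. If $\widehat\sigma(x)<\sigma_v(x)$, then $\overline U_x\le\EE U-\sigma_v(x)H\sqrt{\Lambda/k_x}$, an event of probability at most $e^{-\Lambda}$. So $\widehat\sigma\ge\sigma_v$ at all pairs with probability at least $0.95$. Moreover, $|\overline U_x^{1/2}-\sigma_v(x)|\le|\overline U_x-\EE U|/\sigma_v(x)$, and the left side vanishes when $\sigma_v(x)=0$. This gives
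\begin{equation}\label{eq:sig}
\EE(\widehat\sigma(x)-\sigma_v(x))^2\le3H^2\Lambda/k_x .
\end{equation}

{\it Proof of (a).} Condition on Steps 1--3, and suppose that $\widehat\sigma\ge\sigma_v$. Then $\langle\widetilde\nu_z,\widetilde e-e_v\rangle$ is centred, with variance at most $\eps^2/100$. The total failure probability is at most $0.04+0.05+0.04<1/4$.

{\it Proof of (b).} Steps 1--3 and the rounding in Step 4 use $\lesssim|\Z|N$ samples in expectation. It remains to bound the value of the program in Step 4. We have $|\widetilde\nu_z|\widehat\sigma\le|\nu^\pi_z|\sigma^\pi+g_z$, where
\[
g_z=|\widetilde\nu_z|\,|\widehat\sigma-\sigma_v|+H|\widetilde\nu_z-\nu^\pi_z|+|\nu^\pi_z|\,|\sigma_v-\sigma^\pi|.
\]
By the triangle inequality, the vector $400\big(n^0+\eps^{-2}\sum_{z\in\Z}\|g_z\|_1g_z\big)$ is feasible. Since $\varrho/\eps^2\le N$, it suffices to prove that $\EE\|g_z\|_1^2\lesssim\Lambda\varrho$. We bound the three terms of $g_z$ in turn, using $\EE\|\widetilde\nu_z\|_1^2\le8H^2$.

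For the first term, Cauchy--Schwarz and (\ref{eq:sig}) bound the conditional expectation of its squared $\ell_1$ norm by $3H^2\Lambda\|\widetilde\nu_z\|_1\sum_x|\widetilde\nu_z(x)|/k_x$. The last sum is at most the size of the support of $\widetilde\nu_z$ divided by $N$. This is at most $\min\{(S+1)/N,\|\widetilde\nu_z\|_1\}$.

For the second term, the identity in (\ref{eq:roll}), applied to the indicator of $x$, gives $\mathrm{Var}\,\widetilde\nu_z(x)\le2H\mu^\pi_z(x)/N$. At most $S+1$ pairs are involved, so $\EE\|\widetilde\nu_z-\nu^\pi_z\|_1^2\le4H^2(S+1)/N$. The same expectation is also at most $CH^2$.

For the third term, $|\sigma_v(x)-\sigma^\pi(x)|^2\le\gamma\,p_x^\top(u^2)$. Since $\gamma GP^\pi\le G$, Cauchy--Schwarz bounds its squared $\ell_1$ norm by $2H\mathcal E_z$. We conclude with (\ref{eq:pilot}).
\end{proof}

\subsection{Proof of Theorem \ref{th:alg}}

{\bf Correctness of a run.} By Lemma~\ref{lem:est}(a), Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ every median in every phase $\ell$ is accurate to $\eps_\ell/(4H^2)$. We show that, as long as this holds, each phase $\ell$ starts with the following invariant:
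\begin{itemize}
\item $V^{\pi^\star}-V^{\pi_\ell}\le\eps_\ell$;
\item the pairs used by $\pi^\star$ and by $\pi_\ell$ are active;
\item every active pair has gap at most $8\eps_\ell$.
\end{itemize}
It holds for $\ell=0$. Assume it for $\ell$, and write $\pi=\pi_\ell$. Then $|\Adv^\pi(z)+\Delta_z|\le\eps_\ell$ for every pair $z$. So no optimal pair is deactivated, and the surviving pairs have gap at most $4\eps_\ell\le8\eps_{\ell+1}$. The pairs of $\pi_{\ell+1}$ have $\widehat\Adv\ge0$, so they survive.

With $\zeta=\eps_\ell/(2H^2)$, the greedy choice satisfies $\Adv^\pi(s,\pi_{\ell+1}(s))\ge\max\{0,\Adv^\pi(s,\pi^\star(s))\}-\zeta$ at every state. The difference $V^{\pi_{\ell+1}}-V^\pi$ is the expected discounted sum of these advantages along a trajectory of $\pi_{\ell+1}$. Therefore
\[
V^{\pi_{\ell+1}}(s)\ge Q^\pi(s,\pi^\star(s))-H\zeta\ge V^{\pi^\star}(s)-\gamma\eps_\ell-\frac{\eps_\ell}{2H}=V^{\pi^\star}(s)-\eps_{\ell+1}.
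\]
This proves the invariant. Under it, $\Z_\ell=\emptyset$ forces $\pi_\ell=\pi^\star$. So DRE errs with probability at most $\sum_j\delta/(2j^2)\le\delta$.

\medskip\noindent
{\bf Cost of a phase.} Assume the invariant, and write $\pi=\pi_\ell$. Taking $v=V^{\pi^\star}$ in (\ref{eq:adv}) gives $\Adv^\pi(z)=\sum_y\nu^\pi_z(y)\Adv^{\pi^\star}(y)$. With the two policies held fixed, this holds for every reward vector. Hence
\[
\nu^\pi_z=\sum_y\nu^\pi_z(y)\,\nu_y,
\]
where $\nu_y=0$ for optimal $y$. For $z\in\Z_\ell$, only active pairs $y$ contribute. It follows that
\[
\|\nu^\pi_z\sigma\|_{1/n^D}\le\sum_y|\nu^\pi_z(y)|\Delta_y\le16H\eps_\ell.
\]
Also $\sigma^\pi\le\sigma+\eps_\ell$. So the vector $n=n^D+\sum_{z\in\Z_\ell}|\nu^\pi_z|$ satisfies $\|\nu^\pi_z\sigma^\pi\|_{1/n}\le(16H+\sqrt{2H})\eps_\ell$ for all $z\in\Z_\ell$. We may thus take $n^0=CH^6n$ in Lemma~\ref{lem:est}(b). One call then has expected cost
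\[
\lesssim D+\Lambda|\Z_\ell|\min\{\sqrt S/\eps_\ell,\ \eps_\ell^{-2}\}.
\]

\medskip\noindent
{\bf Cost of a run.} Under the invariant, $|\Z_\ell|$ equals the number of active sub-optimal pairs. It is therefore at most the number of $z$ with $0<\Delta_z\le8\eps_\ell$. In particular there are $O(H\iota)$ phases, and summing geometric series gives
\[
\sum_\ell|\Z_\ell|\min\{\sqrt S/\eps_\ell,\ \eps_\ell^{-2}\}\lesssim\sum_z\min\{\sqrt S/\Delta_z,\ \Delta_z^{-2}\}.
\]
Let $M$ be $D$ plus the last sum. The phases that start with the invariant use at most $K\log(1/\delta')$ samples in expectation, where $K=CH^CM\iota^2\ge2$.

\medskip\noindent
{\bf Restarts.} By Markov's inequality, run $j$ is aborted with probability at most
\[
\frac\delta{2j^2}+2^{-j}K\log\frac{2j^2}\delta .
\]
This is at most $1/4$ for all $j\ge j_0$, where $2^{j_0}\le CK\log(K/\delta)$. The runs are independent, so DRE stops almost surely, and
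\[
\EE_\phi[\tau]\le2^{j_0+1}+\sum_{i\ge1}2^{j_0+i}4^{-i}\le CK\log(K/\delta).
\]
Finally, $D\le4H^4\sum_z\Delta_z^{-2}$, so $\log K\le C\iota$. This gives $\EE_\phi[\tau]\lesssim M\iota^3\log(1/\delta)$. \qed

\end{document}
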